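# Graphical House Allocation with Few Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

In graphical house allocation, $n$ agents with a common valuation occupy the vertices of a graph, and $n$ houses are assigned to them so as to minimize the total envy along the edges. For evenly spaced values this is minimum linear arrangement, which has good approximation algorithms. For arbitrary values it is NP-hard to approximate within $n^{2-\epsilon}$, even on connected graphs. We ask which feature of the spacing causes this difference, and study the number $\mu$ of *modes* of the valuation, that is, the number of valleys in its sequence of gaps.

For every $\epsilon\in(0,1]$, we give an $O(\log^{1+\epsilon}n)$-approximation algorithm for all graphs that runs in time $n^{O(\mu/\epsilon)}$, however uneven the gaps are. Under the Exponential Time Hypothesis, the exponent must grow linearly in $\mu$. For valuations with one mode, we show that the ranking of the gaps determines an allocation within a constant factor of optimal. In particular, every graph has a single allocation that is within a factor $28$ of optimal for all convex valuations. These constants are existential, and we attain $O(\log^{1+\epsilon}n)$ in polynomial time. With two modes, knowing only the ranking can cost a factor $\Omega(n^2)$.

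## 1 Introduction

House allocation asks for a fair way to give one house to each of $n$ agents. If the agents agree on what the houses are worth, some envy is usually unavoidable, and its amount depends on who compares themselves with whom. Hosseini et al. [2023] describe these comparisons by a social network and seek an allocation with the least total envy along its edges.

Their work shows that the spacing of the values matters a great deal. Evenly spaced values give the minimum linear arrangement problem, which can be approximated within a logarithmic factor on every graph. Uneven values make the problem NP-hard on disjoint unions of paths. Hosseini et al. [2024] went on to rule out a ratio of $n^{2-\epsilon}$ on connected graphs and $n^{1-\epsilon}$ on trees, unless P = NP.

The reductions behind these results place the values in many separate clusters. They say nothing about values such as $1,4,9,\dots,n^2$, a geometric progression, or the quantiles of a log-normal distribution. Such values are far from evenly spaced, but they crowd together in only one place. We therefore leave the graph unrestricted and ask:

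> *Is it uneven spacing that makes envy so hard to approximate, or the number of places where the values crowd together?*

### 1.1 Overview and Our Contributions

We show that when there are few such places, no amount of unevenness prevents a polylogarithmic approximation. All our results assume identical valuations.

In Section 2, we define the number of modes $\mu$. Evenly spaced, convex and concave valuations have one mode, and the valuation that encodes minimum bisection has two.

In Section 3, we observe that a ratio of $n^{2-\epsilon}$ cannot be achieved in time $f(\mu)n^{o(\mu)}$ under the Exponential Time Hypothesis (ETH).

In Section 4, we prove our main result, an $O(\log^{1+\epsilon}n)$-approximation for every graph in time $n^{O(\mu/\epsilon)}$. The ratio improves to $O(\log n)$ in time $n^{O(\mu\log\log n)}$. On forests, we obtain $O(\log^{\epsilon}n)$ in time $n^{O(\mu/\epsilon)}$. The main structural step shows that an optimal allocation can be smoothed at constant cost, after which most of its cuts need only be located approximately.

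In Section 5, we study valuations with one mode. Here one allocation is within a constant factor of optimal for all valuations whose gaps are ranked in the same way. Moreover, up to a constant factor, the minimum envy of a graph is a linear function of the sorted gaps. We show that the first statement fails for two modes.

Section 6 lists open questions. Longer proofs are sketched in the body and given in full in the appendices.

### 1.2 Related Work

Beynier et al. [2018] study envy-freeness along the edges of a network, and Hosseini et al. [2023] introduce the total-envy objective. Dhar et al. [2025] and Inamdar et al. [2026] consider agents with different preferences.

The closest work to ours is that of Hosseini et al. [2024], who restrict the graph and allow arbitrary values. They also note that an $\alpha$-approximation for linear arrangement gives an $\alpha\phi$-approximation for envy, where $\phi$ is the ratio of the largest gap to the smallest. This ratio is linear in $n$ for the squares and exponential for a geometric progression. They further introduce *value-agnostic* algorithms, which see only the order of the houses, and show that these can have unbounded ratio. Section 5 shows that convexity removes this obstacle on every graph.

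Two special cases of our setting already have good approximations. For linear arrangement, Rao and Richa [2005] obtain $O(\log n)$ from the spreading metrics of Even et al. [2000]. Feige and Lee [2007] and Charikar et al. [2010] improve this to $O(\sqrt{\log n}\log\log n)$, and a preprint of Janfaza and Qaempanah [2026] gives $O(\sqrt{\log n})$. For minimum bisection, Räcke [2008] obtains $O(\log n)$. Andrews et al. [2011] obtain the same ratio for capacitated metric labeling with a fixed number of labels, which covers a fixed number of distinct house values. We do not improve these special cases. Our class contains both of them, and allows $n$ distinct values with gaps of arbitrary magnitudes.

We use the theorems of Räcke and of Rao and Richa as subroutines. Our dynamic program trims its states in the manner of Ibarra and Kim [1975]. In Section 5, the idea of selecting solutions along which two quantities grow geometrically comes from Goel and Post [2010].

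## 2 Preliminaries

Let $G=(N,E)$ be a simple graph on $n\ge4$ agents, not necessarily connected. The houses have rational values $v_1\le\dots\le v_n$. For each *position* $k\in[n-1]$, the *gap* at $k$ is $g_k=v_{k+1}-v_k$. Running times omit a factor polynomial in the bit length of the values.

We identify an allocation with an ordering $\pi$ of $N$, in which the $k$th agent receives the house of value $v_k$. The envy along an edge is the absolute difference of the values at its ends. Let $\delta(S)$ be the number of edges leaving $S\subseteq N$, and let $c_k(\pi)$ be the number of edges leaving the first $k$ agents. The total envy is
$$\mathsf{Envy}(\pi)=\sum_{k=1}^{n-1}g_k\,c_k(\pi),\tag{1}$$
and $\mathsf{OPT}$ denotes its minimum. We freely use $\delta(S)=\delta(N\setminus S)$ and the fact that $\delta(S\cup S')$ and $\delta(S\setminus S')$ are at most $\delta(S)+\delta(S')$.

**Definition 2.1 (Modes).** A *valley* is a nonincreasing sequence followed by a nondecreasing sequence, either of which may be empty. The *number of modes* $\mu$ of a valuation is the least number of consecutive valleys into which $(g_1,\dots,g_{n-1})$ can be split. The valuation is *unimodal* if $\mu=1$.

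Small gaps mean densely packed values, so a valley of the gaps corresponds to a peak of the density. *Convex* valuations (nondecreasing gaps) and *concave* valuations (nonincreasing gaps) are unimodal. So are equally spaced quantiles of any distribution with a unimodal density. A valuation with $k$ distinct values has at most $k$ modes.

### 2.1 Connection to Linear Arrangements

For an ordering $\tau$ of $B\subseteq N$, let $\operatorname{len}(\tau)$ be the sum of $|\tau(u)-\tau(u')|$ over the edges $uu'$ of $G[B]$. Let $M(B)$ be the minimum of $\operatorname{len}(\tau)$, and let $\delta_B$ be the cut function of $G[B]$. If $A\cap B=\emptyset$ and $X\subseteq B$, then
$$\delta(A\cup X)\le\delta(A)+\delta(A\cup B)+\delta_B(X),\tag{2}$$
since an edge leaving $A\cup X$ leaves $A$, leaves $A\cup B$, or lies within $B$.

A cyclic shift spreads the length of an arrangement evenly over its cuts. Part (b) below uses the argument of the cycle lemma [Dvoretzky and Motzkin, 1947].

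**Lemma 2.2.** *Let $\tau$ order a nonempty set $B$, and put $\lambda=\operatorname{len}(\tau)/|B|$. For a cyclic shift of $\tau$, let $X_t$ be its first $t$ agents, $0\le t\le|B|$.*

*(a) A uniformly random shift satisfies $\mathbb E\,\delta_B(X_t)\le2\lambda$ for every $t$.*

*(b) Some shift satisfies $\sum_{i\le t}\delta_B(X_i)\le2\lambda t$ for all $t$ simultaneously.*

*Proof.* Let $d_s$ be the cut in $G[B]$ after the first $s$ agents of $\tau$, with indices modulo $|B|$. The mean of the $d_s$ is $\lambda$. The shift by $s$ has $\delta_B(X_t)\le d_s+d_{s+t}$, which proves (a).

For (b), choose $s$ maximizing the periodic function $\sum_{0\le i<s}(d_i-\lambda)$. Then $d_s+\dots+d_{s+t}\le(t+1)\lambda$ for all $t\ge0$. For $t\ge1$, it follows that $\sum_{i=1}^t(d_s+d_{s+i})\le(t-1)\lambda+(t+1)\lambda$. ∎

Call a pseudometric $d$ *spreading on $U$* if $\sum_{u'\in U}d(u,u')\ge(|U|^2-1)/4$ for every $u\in U$.

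**Theorem 2.3 (Rao and Richa [2005]).** *If $d$ is spreading on every subset of $B$, then an ordering $\tau$ of $B$ with $\operatorname{len}(\tau)\le\alpha\sum_{uu'\in E(G[B])}d(u,u')$ can be found in polynomial time. Here $\alpha=O(\log n)$, and $\alpha=O(\log\log n)$ if $G[B]$ is planar.*

We take $\alpha\ge1$. Our algorithm will have to select sets $B$ before arranging them. The next lemma lets it estimate their arrangement costs by adding up vertex weights.

**Lemma 2.4.** *For every integer $1\le r\le2n$, one can compute in polynomial time nonnegative weights $w_r(u)$, $u\in N$, whose sums $w_r(B)$ satisfy the following.*

*(a) For every $B\subseteq N$, we have $w_r(B)\le M(B)+r\,\delta(B)$.*

*(b) For every $B$ with $|B|\le r$, an ordering of $B$ of length at most $\alpha\,w_r(B)$ can be found in polynomial time.*

*Proof Sketch.* Solve the spreading-metric linear program with distances truncated at $r$, and give each agent half the length of its incident edges. If (a) failed, we could improve the solution by detaching $B$ and arranging it optimally. See Appendix A. ∎

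## 3 Hardness and Lower Bounds

We first establish what dependence on $\mu$ is unavoidable. The construction follows the packing reductions of Hosseini et al. [2023, 2024]. Our only addition is to count its modes and apply known lower bounds for few bins.

**Theorem 3.1.** *Fix $\epsilon\in(0,1]$ and a computable function $f$. Unless FPT = W[1], no algorithm with running time $f(\mu)n^{O(1)}$ approximates the minimum envy on connected graphs within $n^{2-\epsilon}$. Under ETH, the same holds for running time $f(\mu)n^{o(\mu)}$.*

*Proof Sketch.* Represent the items by large cliques, joined by single edges, and the $k$ bins by $k$ distinct values. If there is no packing, some clique is split substantially. See Appendix B. ∎

## 4 Valuations with Few Modes

**Theorem 4.1.** *For every integer $2\le R\le n$, there is a deterministic algorithm that, given any graph and a valuation with $\mu$ modes, finds an allocation with envy $O(R^4\log n)\cdot\mathsf{OPT}$ in time*
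$$n^{O(\mu(1+\log\log n/\log R))}.$$
*On forests, the ratio is $O(R^4\log\log n)$.*

Taking $R=\max\{2,\lceil\log^{\epsilon/5}n\rceil\}$ or $R=2$ gives the following.

**Corollary 4.2.** *Fix $\epsilon\in(0,1]$. In time $n^{O(\mu/\epsilon)}$, the minimum envy can be approximated within $O(\log^{1+\epsilon}n)$ on all graphs and within $O(\log^\epsilon n)$ on forests. In time $n^{O(\mu\log\log n)}$, the ratios are $O(\log n)$ and $O(\log\log n)$.*

By (1), changing each gap by a constant factor changes the envy of every allocation by a constant factor. Oscillations of bounded ratio around a given valuation with $\mu$ modes therefore affect only the constants.

Until the final step of the proof, we assume that *all gaps are positive and within a factor $n^{O(1)}$ of each other*.

### 4.1 Smoothing an Allocation

Split the positions greedily into at most $2\mu$ intervals on which the gaps are monotone. We call these *stretches*. Within a stretch we use local positions $1,\dots,m$, numbered so that $g_1\ge\dots\ge g_m$. Thus, in a stretch where the gaps increase, we read positions and agents from right to left.

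An optimal allocation may have isolated, very large cuts, and moving one of these slightly can be expensive. The following lemma replaces them by cuts whose upper bound decays at most quadratically.

**Lemma 4.3 (Smoothing).** *For every allocation $\pi$, there is a random allocation $\pi'$ with the following property. In each stretch there are numbers $0\le\sigma_1\le\dots\le\sigma_m$ such that*
$$\mathbb E\,c_k(\pi')\le\frac{112\,\sigma_k}{k^2}\quad\text{for all }k\in[m],\qquad \sum_{k=1}^m\frac{g_k\sigma_k}{k(k+1)}\le\sum_{k=1}^m g_kc_k(\pi).$$

*Proof Sketch.* Plot the sum of the first $t$ cuts against $-1/(t+1)$, and let the $\sigma_k$ be the slopes of the lower convex hull. The hull yields small cuts at positions at most a factor $4$ apart. We shift the agents between these positions cyclically. See Appendix C. ∎

### 4.2 Plans

Fix a stretch. Put $g(z)=g_{\lfloor z\rfloor}$ for $1\le z<m+1$, and $g(z)=0$ for larger $z$. Lemma 4.3 suggests measuring progress through the stretch by
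$$H(z)=\int_z^\infty\frac{g(y)}{y^2}\,dy.$$
Define $1=z_0<z_1<\dots<m+1$ by $H(z_j)=R^{-j}H(1)$. These are rational numbers computable from the gaps. Let $J$ be the least $j\ge1$ with $z_j\ge m$, and set
$$k_j=\lfloor z_j\rfloor,\qquad b_j=k_j-k_{j-1},\qquad \ell_j=z_j-z_{j-1},\qquad W_j=z_j^2H(z_j).$$
Then $k_0=1$, $k_J=m$, and
$$J=O(\log_R n),\qquad z_j\le Rz_{j-1},\qquad \ell_j\le R\,\ell_{j+1}.\tag{3}$$
The first bound holds because $H(1)\le g_1$ and $H(m)=g_m/(m(m+1))$. The second holds because $zH(z)=\int_1^\infty g(zx)x^{-2}dx$ is nonincreasing. The third holds because $H$ is convex, and its drop on $[z_j,z_{j+1}]$ is $1/R$ times its drop on $[z_{j-1},z_j]$.

**Definition 4.4 (Plans).** A *plan* is an ordered partition of $N$ into possibly empty blocks. It has one singleton block before each stretch and one after the last stretch. For each stretch it has $J$ blocks $B_1,\dots,B_J$, numbered in the local direction, that contain $m-1$ agents in total. Put $k'_j=1+|B_1|+\dots+|B_j|$. The plan is *exact* if $k'_j=k_j$ throughout. It *fits* if, in every stretch,
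$$|k'_j-k_j|\le\frac{\ell_j}{8R}\qquad\text{for all }j\in[J].$$

In a stretch, let $A_0$ be the set of agents preceding $B_1$ in the local direction, and let $A_j=A_0\cup B_1\cup\dots\cup B_j$. Any allocation that lists the blocks in order has cut $\delta(A_j)$ at local position $k'_j$. We score a plan by
$$\Psi_{\rm cut}=\sum_{\text{stretches}}\ \sum_{j=1}^J W_j\bigl(\delta(A_{j-1})+\delta(A_j)\bigr),\qquad \Psi_{\rm in}=\sum_{\text{stretches}}\ \sum_{j\in[J]:\,b_j>0}W_j\frac{w_{2b_j}(B_j)}{b_j}.$$

**Lemma 4.5.** *Some exact plan satisfies $\Psi_{\rm cut}+\Psi_{\rm in}=O(R^2)\cdot\mathsf{OPT}$.*

*Proof Sketch.* Smooth an optimal allocation and cut it at the positions $k_j$. Block $j$ contributes $O(R^2)H(z_j)\sigma_{k_j}$ in expectation, and Lemma 4.3 bounds the sum. ∎

**Lemma 4.6.** *From any plan that fits, an allocation with envy at most $16R^2(\Psi_{\rm cut}+\alpha\Psi_{\rm in})$ can be computed in polynomial time.*

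*Proof Sketch.* Arrange each block by Lemma 2.4(b) and shift it cyclically. The gaps charged to block $j$ have total length at most $4R^2W_j$. ∎

### 4.3 Finding a Plan

For an edge-weighted tree $\mathcal T$ whose nodes include $N$, let $\delta_{\mathcal T}(S)$ be the least weight of a cut in $\mathcal T$ separating $S$ from $N\setminus S$.

**Theorem 4.7 (Räcke [2008]).** *One can compute in polynomial time a distribution on polynomially many such trees so that, for every $S\subseteq N$, each tree satisfies $\delta_{\mathcal T}(S)\ge\delta(S)$, and $\mathbb E\,\delta_{\mathcal T}(S)\le\beta\,\delta(S)$ with $\beta=O(\log n)$.*

For disconnected $G$, we join the trees of the components by edges of weight zero. Sampling all components with one common uniform random number keeps the support polynomial. If $G$ is a forest, its components serve as the trees and $\beta=1$.

Tracking all block sizes exactly on a tree would take quasi-polynomial time. The tolerance in Definition 4.4 lets us avoid this.

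**Lemma 4.8.** *In time $n^{O(\mu(1+\log\log n/\log R))}$, one can find a plan that fits and whose value of $\Psi_{\rm cut}+\alpha\Psi_{\rm in}$ is at most the minimum of $\beta\Psi_{\rm cut}+\alpha\Psi_{\rm in}$ over exact plans.*

*Proof Sketch.* We run a dynamic program of logarithmic depth on each tree. It keeps two exact counters per stretch and rounds the cumulative block sizes. Since $\ell_{j-1}\le R\ell_j$, each rounded size has only $O(R\log^2n)$ possible values once its predecessor is known. ∎

*Proof of Theorem 4.1.* Under our assumption on the gaps, Lemmas 4.5, 4.8 and 4.6 give an algorithm with the stated running time and ratio $\rho=O(R^4(\alpha+\beta))$. The bound on the ratio between gaps enters only the running time.

Now let the gaps be arbitrary and not all zero. For $\gamma>0$, put $\Gamma=3\rho n^3\gamma$ and replace each gap by the nearest point of $[\gamma/n^3,\Gamma]$. This keeps the stretches monotone and establishes the assumption. It raises the envy of any allocation by at most $\gamma$. We run the algorithm with $\gamma$ equal to each positive gap, and once more with $\Gamma$ equal to the smallest positive gap. We return the best result under the original gaps.

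If $\mathsf{OPT}>0$, fix an optimal allocation and let $\gamma$ be the largest gap at which it has a nonzero cut. Then $\gamma\le\mathsf{OPT}\le n^3\gamma$. This run has modified envy at most $2\rho\,\mathsf{OPT}<\Gamma$, so its cut is zero at every gap that was lowered. Its true envy is therefore at most $2\rho\,\mathsf{OPT}$.

If $\mathsf{OPT}=0$, the additional run has modified envy at most $\rho\gamma<\Gamma$. Its cut is zero at every originally positive gap, so its true envy is zero. ∎

## 5 Unimodal Valuations

The algorithm of Section 4 uses the numerical values of the gaps. With one mode, their ranking is enough.

**Definition 5.1 (Peelings).** A valuation is *consistent* with a ranking $p_1,\dots,p_{n-1}$ of the positions if $g_{p_1}\ge\dots\ge g_{p_{n-1}}$. The ranking is a *peeling* if each $p_t$ is the smallest or the largest position not listed before it.

A valuation is unimodal exactly when it is consistent with some peeling. Write $g_{(t)}$ for the $t$th largest gap.

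**Theorem 5.2.** *The following hold for every graph $G$.*

*(a) One allocation has envy at most $28\cdot\mathsf{OPT}$ for every concave valuation. Its reverse does so for every convex valuation.*

*(b) For each peeling, one allocation has envy at most $3136\cdot\mathsf{OPT}$ for every consistent valuation.*

*(c) There are numbers $0\le\lambda_1\le\dots\le\lambda_{n-1}$, depending only on $G$, such that every unimodal valuation satisfies*
$$\tfrac12\sum_t\lambda_tg_{(t)}\le\mathsf{OPT}\le1568\sum_t\lambda_tg_{(t)}.$$

*For fixed $\epsilon\in(0,1]$, allocations as in (a) and (b), with $O(\log^{1+\epsilon}n)$ in place of the constants, can be computed from $G$ and the peeling in time $n^{O(1/\epsilon)}$.*

In particular, rearranging the gaps of a unimodal valuation into another valley changes the minimum envy by at most a constant factor. We have not optimized the constants.

For $0\le t\le n$, put $C_\pi(t)=\sum_{k\le t}c_k(\pi)$, where $c_n(\pi)=0$. The theorem rests on three lemmas, proved in Appendix D.

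**Lemma 5.3.** *Let $\mathcal O$ be a nonempty set of allocations, let $F(t)=\min_{\pi\in\mathcal O}C_\pi(t)$, and let $\hat F$ be the lower convex hull of $F$ on $\{0,\dots,n\}$. There is an allocation $\omega$ with $C_\omega(t)\le28\hat F(t)$ for all $t$. It can be computed in time polynomial in $n$ and $|\mathcal O|$.*

*Proof Sketch.* Choose corners of the hull so that both height and slope double every two steps. List the corresponding prefixes in turn, skipping repeated agents and shifting cyclically where needed. ∎

**Lemma 5.4.** *For every allocation $\omega$ and peeling $p$, one can compute in polynomial time an allocation $\pi$ with $\sum_{i\le t}c_{p_i}(\pi)\le56\,C_\omega(t)$ for all $t\le n-1$.*

*Proof Sketch.* Break $\omega$ into blocks with geometrically increasing bounds on their average cuts. Divide each block between the two ends as the peeling prescribes. ∎

**Lemma 5.5.** *For every allocation $\pi$, peeling $p$ and $t\le n-1$, some allocation $\omega$ has $C_\omega(t)\le2\sum_{i\le t}c_{p_i}(\pi)$.*

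*Proof Sketch.* Interleave the two ends of $\pi$, pausing each end only at a small cut. ∎

*Proof of Theorem 5.2.* If a valuation is consistent with $p$, then, with $g_{(n)}=0$,
$$\mathsf{Envy}(\pi)=\sum_{t=1}^{n-1}\bigl(g_{(t)}-g_{(t+1)}\bigr)\sum_{i\le t}c_{p_i}(\pi).\tag{4}$$
The coefficients are nonnegative. Apply Lemma 5.3 to the set of all allocations, and put $\lambda_t=\hat F(t)-\hat F(t-1)$. Part (a) follows from (4) with $p_t=t$, and by symmetry.

For any peeling, Lemma 5.5 shows that the inner sum in (4) is at least $\hat F(t)/2$ for every allocation. Lemma 5.4 gives one allocation for which it is at most $56\cdot28\,\hat F(t)$ for all $t$. This proves (b) and (c).

For the algorithm, let $\mathcal O$ consist of the outputs of Corollary 4.2 on the $n-1$ gap sequences $(1,\dots,1,0,\dots,0)$ that begin with a one. Then $F(t)\le O(\log^{1+\epsilon}n)\min_\pi C_\pi(t)$ for all $t$, and the same argument applies. ∎

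A second mode destroys part (b).

**Proposition 5.6.** *For every $q\ge2$, there are a graph on $2q+1$ agents and a ranking with the following properties. Every consistent valuation has at most two modes, and no allocation has ratio less than $(q^2-1)/6$ for all of them.*

*Proof.* Take the disjoint union of a clique $K_q$ and a path $P_{q+1}$, with the ranking $q,q-1,\dots,1,q+1,\dots,2q$. Every consistent gap sequence splits into two monotone parts.

If $g_q=1$ and all other gaps are zero, then $\mathsf{OPT}=0$. A finite ratio thus requires the clique to receive the first $q$ houses. If $g_1=\dots=g_q=1$ and all other gaps are zero, such an allocation has envy $\sum_{k\le q}k(q-k)=(q^3-q)/6$. Listing the path first gives envy $q$. ∎

## 6 Conclusion and Discussions

With a bounded number of modes, graphical house allocation has a nearly logarithmic polynomial-time approximation on every graph. With one mode, the ranking of the gaps suffices for this guarantee.

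We do not know whether the ratio $O(\log n)$ is attainable in time $n^{O(\mu)}$. Our extra factor pays for the finer rounding needed to control errors in the dynamic program. A ratio of $o(\log n)$ for two modes would also improve on Räcke's bound for minimum bisection. Other open questions are the best constant in Theorem 5.2(a), and whether unimodal valuations on trees can be solved exactly in polynomial time.

# Appendix

## A Proofs from Section 2

**Proof of Lemma 2.4.** Minimize $\sum_{uu'\in E}d(u,u')$ over all pseudometrics $d\le r$ on $N$ that are spreading on every set of size at most $r$. Setting all distances between distinct agents to $r$ is feasible. The spreading constraints can be separated by sorting the distances from each agent, so an optimal $d$ can be found in polynomial time.

Put $w_r(u)=\frac12\sum_{u':uu'\in E}d(u,u')$. Then $w_r(B)$ is at least the $d$-length of the edges inside $B$, and at most that of the edges meeting $B$. The first bound and Theorem 2.3 give (b).

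For (a), let $\tau$ attain $M(B)$. Define $d'(u,u')$ to be $\min\{r,|\tau(u)-\tau(u')|\}$ inside $B$, to be $d(u,u')$ outside $B$, and to be $r$ between the two sides. This is a pseudometric bounded by $r$.

Let $u\in U$ with $|U|\le r$, and let $s$ be the number of agents of $U$ on the side of $u$. Their distances from $u$ sum to at least $(s^2-1)/4$. Outside $B$ this follows from the feasibility of $d$, and inside $B$ from $\sum_{i=1}^{s-1}\lceil i/2\rceil=\lfloor s^2/4\rfloor$. The other agents of $U$ contribute $r(|U|-s)\ge(|U|^2-s^2)/4$. Hence $d'$ is feasible.

Since $d$ is optimal and agrees with $d'$ on edges that avoid $B$, the edges meeting $B$ have $d$-length at most $M(B)+r\delta(B)$. ∎

## B Proofs from Section 3

**Proof of Theorem 3.1.** Bin packing with $k$ bins of capacity $T$ is W[1]-hard in $k$ when the input is in unary [Jansen et al., 2013]. Under ETH, it cannot be solved on $s$ items in time $2^{o(s)}T^{o(k)}$, where $k$ is treated as a constant [Bringmann et al., 2026, Theorem 1.1].

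Take an instance with $k\ge2$ and total size at most $kT$. Add unit items until the sizes $a_1,\dots,a_s$ sum to $Z=kT$. Put $Q=Z^{\lceil6/\epsilon\rceil}$. Create a clique on $Qa_i$ agents for each item $i$, and connect the cliques by $s-1$ edges. Create $QT$ houses of each value $1,\dots,k$. Then $n=QZ$ and $\mu\le k$.

If there is a packing, each clique can receive a single value, so $\mathsf{OPT}\le sk\le Z^2$.

Conversely, take any allocation and assign each item to the most frequent value in its clique. Suppose every clique has fewer than $Q/s$ agents with other values. Then the cliques assigned to one value contain fewer than $QT+Q$ agents, and the assignment is a packing. So if there is no packing, some clique has at least $Q/k$ agents with one value and at least $Q/s$ with other values. The envy is then at least $Q^2/Z^2$.

The ratio of the two bounds is $Q^2/Z^4>(QZ)^{2-\epsilon}$, so an $n^{2-\epsilon}$-approximation decides the instance. Since $n=(kT)^{O(1/\epsilon)}$, both claims follow. ∎

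## C Proofs from Section 4

**Proof of Lemma 4.3.** Fix a stretch, and write $c_k=c_k(\pi)$ and $C(t)=c_1+\dots+c_t$ in local positions. Take the lower convex hull of the points $(-1/(t+1),C(t))$ for $0\le t\le m$. Let $\sigma_k$ be its slope between the abscissas $-1/k$ and $-1/(k+1)$. These slopes are nonnegative and nondecreasing, and
$$\sum_{k\le t}\frac{\sigma_k}{k(k+1)}\le C(t)\qquad\text{for all }t.$$
As the gaps are nonnegative and nonincreasing, summation by parts gives the second inequality of the lemma.

Let $a<b$ index consecutive corners of the hull, with slope $\sigma$ between them. The hull passes through the point indexed by $b$ and lies below the others, so
$$C(b)-C(t)\le\frac{\sigma(b-t)}{(t+1)(b+1)}\le\frac{\sigma}{t+1}\qquad(a\le t\le b).\tag{5}$$
Taking $t=b-1$ gives $c_b\le\sigma/b^2$. If $a\ge1$, the same bound for the preceding segment gives $c_a\le\sigma/a^2$. If $a=0$, taking $t=0$ gives $c_1\le\sigma$.

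Start at $x=\max\{a,1\}$. While $x<b$, choose the next position $y$ as follows, and continue from it.

- If $b\le4x$, take $y=b$.
- Otherwise, take $y\in(2x,4x]$ minimizing $c_y$. By (5) with $t=2x$, we have $c_y\le\sigma/(4x^2)\le4\sigma/y^2$.

At every step,
$$y\le4x,\qquad c_x\le\frac{4\sigma}{x^2},\qquad c_y\le\frac{\sigma}{x^2},\qquad\frac{C(y)-C(x)}{y-x}\le\frac{\sigma}{x^2}.$$
The last bound uses the first inequality of (5) when $y=b$. Otherwise it uses the second, together with $y-x>x$.

The $y-x$ agents between positions $x$ and $y$ are arranged with length at most $C(y)-C(x)$. Apply a uniformly random cyclic shift to them. By (2) and Lemma 2.2(a), each position $k\in(x,y]$ now has expected cut at most $7\sigma/x^2\le112\sigma_k/k^2$.

Do this for all steps, hull segments and stretches. The shifted sets are disjoint, and each shift changes only the cuts strictly between its own $x$ and $y$. The intervals $(x,y]$ cover the local positions $2,\dots,m$, and position $1$ keeps its cut $c_1\le\sigma_1$. ∎

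**Proof of Lemma 4.5.** Apply Lemma 4.3 to an optimal allocation. Cutting $\pi'$ at the positions $k_j$ of every stretch gives a random exact plan. By (3), $k_{j-1}\ge z_{j-1}/2\ge z_j/(2R)$. Hence every position in $[k_{j-1},k_j]$ has expected cut at most
$$\kappa_j=448R^2\sigma_{k_j}/z_j^2.$$
We have $M(B_j)\le\sum_{k_{j-1}<k<k_j}c_k(\pi')$ and $\delta(B_j)\le\delta(A_{j-1})+\delta(A_j)$. So Lemma 2.4(a) gives $\mathbb E\,w_{2b_j}(B_j)/b_j\le5\kappa_j$ when $b_j>0$. The expected contribution of block $j$ to $\Psi_{\rm cut}+\Psi_{\rm in}$ is therefore at most $7W_j\kappa_j=O(R^2)H(z_j)\sigma_{k_j}$.

Since $R\ge2$, we have $H(z_j)\le2\int_{z_j}^{z_{j+1}}g(y)y^{-2}dy$. As the $\sigma_k$ are nondecreasing,
$$\sum_{j=1}^JH(z_j)\sigma_{k_j}\le2\int_1^{m+1}\frac{g(y)\sigma_{\lfloor y\rfloor}}{y^2}\,dy=2\sum_{k=1}^m\frac{g_k\sigma_k}{k(k+1)}.$$
By Lemma 4.3, the right sides sum over all stretches to at most $2\,\mathsf{OPT}$. Some outcome is no worse than the expectation. ∎

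**Proof of Lemma 4.6.** Fix a stretch. By (3), both $|k'_{j-1}-k_{j-1}|$ and $|k'_j-k_j|$ are at most $\ell_j/8$. Thus $|B_j|$ differs from $b_j$ by at most $\ell_j/4$. If $\ell_j<4$, these two integers are equal. Otherwise $b_j\ge\ell_j-1\ge\ell_j/2$. In both cases,
$$b_j/2\le|B_j|\le2b_j.$$

Order each nonempty $B_j$ by Lemma 2.4(b) with $r=2b_j$, and apply a uniformly random cyclic shift. By (2) and Lemma 2.2(a), every position in $[k'_{j-1},k'_j]$ has expected cut at most
$$\delta(A_{j-1})+\delta(A_j)+4\alpha\,w_{2b_j}(B_j)/b_j,\tag{6}$$
where the last term is absent if $b_j=0$.

Put $z'_j=z_j+k'_j-k_j$. These numbers increase, and $\lfloor z'_j\rfloor=k'_j$. Partition $[1,m+1)$ into the intervals $I_j=[z'_{j-1},z'_j)$ for $j<J$ and $I_J=[z'_{J-1},m+1)$. For $z\in I_j$, the bound (6) applies at position $\lfloor z\rfloor$.

The right end of $I_j$ is at most $2z_j$. Its left end is at least $z_{j-2}$ if $j\ge2$, and equals $z_0$ if $j=1$. Therefore
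$$\int_{I_j}g(z)\,dz\le4z_j^2H(z'_{j-1})\le4R^2W_j.$$
The stretch contributes $\int_1^{m+1}g(z)c_{\lfloor z\rfloor}\,dz$ to the envy, so the expected envy is at most $16R^2(\Psi_{\rm cut}+\alpha\Psi_{\rm in})$. Each cut depends on the shift of at most one block. We can thus choose the best shift for each block separately. ∎

**Proof of Lemma 4.8.**

*Step 1: Labelings of a tree.* Number all blocks of a plan $1,\dots,L$ from left to right, and let $S_i$ be the union of the first $i$ blocks. Then $\Psi_{\rm cut}=\sum_i\theta_i\delta(S_i)$, where the coefficients $\theta_i\ge0$ do not depend on the plan.

Let $\mathcal T$ be a tree from Theorem 4.7. A *labeling* $f$ maps its nodes to $[L]$, and so divides the agents into blocks. Define its cost as
$$\sum_i\theta_i\cdot\bigl(\text{weight of the tree edges leaving }\{x:f(x)\le i\}\bigr)+\alpha\Psi_{\rm in}.$$
This is a sum of one term for each tree edge and one for each agent. If $f$ induces a plan, its cost is at least $\Psi_{\rm cut}+\alpha\Psi_{\rm in}$.

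Conversely, take any plan. Let $X_i$ be an inclusion-minimal set of nodes with $X_i\cap N=S_i$ whose cut has weight $\delta_{\mathcal T}(S_i)$. The sets $X_i\cap X_{i+1}$ and $X_i\cup X_{i+1}$ are feasible for $S_i$ and $S_{i+1}$ respectively. By submodularity of cuts, both are optimal, so $X_i\subseteq X_{i+1}$. The plan therefore extends to a labeling of cost $\sum_i\theta_i\delta_{\mathcal T}(S_i)+\alpha\Psi_{\rm in}$. For some tree, this is at most $\beta\Psi_{\rm cut}+\alpha\Psi_{\rm in}$.

Fix a tree, and let $f^*$ be a cheapest labeling that induces an exact plan. It suffices to find a labeling of no greater cost that induces a plan that fits. We then return the best result over all trees.

*Step 2: Signatures.* Compute a rooted binary tree decomposition of $\mathcal T$ with constant width and $D=O(\log n)$ levels, which is possible in polynomial time for every tree [Bodlaender and Hagerup, 1998]. Assign each agent and each tree edge to one bag containing it.

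A *partial labeling* at a bag labels all nodes that occur in this bag or below it. Its cost and its block sizes count only the agents and edges assigned to these bags.

For a stretch, let $x_1,\dots,x_J$ be these block sizes, and put
$$h_j=\lceil\ell_j\rceil,\qquad P_j=x_1+\dots+x_j,\qquad\Phi=\frac1n\sum_{j=1}^J\Bigl\lceil\frac n{h_j}\Bigr\rceil x_j,\qquad\eta=\frac1{32RJD}.$$
Then $n\Phi$ is an integer between $0$ and $n^2$, and $x_j\le\Phi h_j$. By (3), $h_{j-1}\le Rh_j$. An exact plan has $\Phi\le2J$, because $b_j\le h_j\le n$.

The *signature* of a partial labeling has two parts.

- The *exact part* lists the labels in the bag, the sizes of the blocks meant to be singletons, and the values $P_J$ and $\Phi$ of each stretch.
- The *rounded part* lists $\lfloor P_j/(\eta\Phi h_j)\rfloor$ for every $j$ in each stretch with $\Phi>0$.

Given $\Phi$ and the rounded entry for $j-1$, the number $P_j$ lies in a known interval of length at most $\eta\Phi h_{j-1}+\Phi h_j$. So the entry for $j$ has at most $R+1/\eta+2=O(R\log^2n)$ possible values. The same bound holds for $j=1$. By (3), the number of signatures at a bag is at most
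$$n^{O(\mu)}\,(R\log n)^{O(\mu\log_Rn)}=n^{O(\mu(1+\log\log n/\log R))}.$$

Process the bags from the leaves upward. At each bag, form all consistent combinations of a labeling of the bag with one stored partial labeling from each child. For each resulting signature, store one cheapest combination, with its true block sizes. The running time is polynomial in $n$ and the number of signatures.

*Step 3: The accumulated error.* Give the leaves height $1$. We claim that each bag of height $e$ stores a partial labeling with the following properties, relative to the restriction of $f^*$. It has no greater cost, it has the same exact part, and in every stretch
$$|P_j-P_j^*|\le e\,\eta\,\Phi h_j\qquad\text{for all }j.$$

To see this, combine the labelings given by induction at the children, if any, with the labels of $f^*$ on the bag. They are consistent, because any node they share lies in the corresponding bags, where all of them agree with $f^*$. The combination has the correct exact part and no greater cost. The values of $\Phi$ at the children sum to at most its value at the bag, so the error is at most $(e-1)\eta\Phi h_j$. Passing to the stored labeling with the same signature adds at most $\eta\Phi h_j$. If $\Phi=0$, all the sizes in the stretch are zero and there is no error. This proves the claim.

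At the root, the exact part guarantees that this labeling induces a plan, and
$$|k'_j-k_j|\le D\eta\cdot2Jh_j=\frac{h_j}{16R}.$$
The left side is an integer. If it is nonzero, then $h_j\ge16R$ and so $h_j\le2\ell_j$. Hence the plan fits. We output the cheapest labeling stored at the root whose plan fits. ∎

## D Proofs from Section 5

We use the following fact. Let $c_1,c_2,\dots$ be a finite nonnegative sequence with prefix sums $C(t)$, and let $\lambda_t$ be the slope of the lower convex hull of $C$ on $[t-1,t]$. The slopes are nonnegative and nondecreasing, and $\sum_{i\le t}\lambda_i\le C(t)$, with equality at the corners. Consequently,
$$c_t\le\lambda_t\qquad\text{at every corner }t\ge1.\tag{7}$$
Both endpoints of a hull count as corners.

**Proof of Lemma 5.3.** Put $\lambda_t=\hat F(t)-\hat F(t-1)$ and $\lambda_0=0$. Choose corners $0=K_0<K_1<\cdots$, ending at $n$, where $K_i$ is the largest corner $K>K_{i-1}$ that satisfies
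$$\text{(I)}\quad F(K)\le2F(K_{i-1})\qquad\text{or}\qquad\text{(II)}\quad\lambda_K\le2\lambda_{K_{i-1}+1}.$$
Such a corner exists, because the corner following $K_{i-1}$ satisfies (II). Say that $i$ has type I if $K_i$ satisfies (I), and type II otherwise.

Write $F_i=F(K_i)$ and $\Lambda_i=\lambda_{K_i}$. By maximality, $F_{i+1}>2F_{i-1}$ and $\Lambda_{i+1}>2\Lambda_{i-1}$. Both sequences are nondecreasing, so
$$\sum_{h\le i}F_h\le4F_i,\qquad\sum_{h\le i}\Lambda_h\le4\Lambda_i.$$

Let $\pi_i\in\mathcal O$ attain $F_i$, and let $X_i$ be its first $K_i$ agents. Since $C_{\pi_i}(K_i-1)\ge\hat F(K_i-1)$, we have $\delta(X_i)\le\Lambda_i$. Put $U_i=X_1\cup\dots\cup X_i$ and $B_i=U_i\setminus U_{i-1}$, with $U_0=\emptyset$. Then $|U_i|\ge K_i$ and $\delta(U_i)\le4\Lambda_i$.

The allocation $\omega$ lists $B_1,B_2,\dots$ in turn. We order each nonempty block and bound the sum of the cuts after its first $s$ agents.

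*Type I.* Use the order of $\pi_i$. Each prefix of $\omega$ ending in $B_i$ is the union of $U_{i-1}$ with a distinct prefix of $\pi_i$ of size at most $K_i$. The sum is at most $4\Lambda_{i-1}s+F_i$.

*Type II.* The order of $\pi_i$ on $B_i$ has length at most $F_i$. Shift it by Lemma 2.2(b). By (2), the sum is at most $8\Lambda_is+2F_is/|B_i|$.

Now let position $t=|U_{i-1}|+s$ lie in block $i$, and add these bounds up to $t$. Every position $t'$ in block $h$ satisfies $t'\ge K_{h-1}+1$, so the first term charges it at most $16\lambda_{t'}$. The first terms thus total at most $16\hat F(t)$. The second terms of the blocks before $i$ total at most $8F_{i-1}\le8\hat F(t)$.

It remains to bound the second term of block $i$. For type I, it is at most $2F_{i-1}\le2\hat F(t)$. For type II, we use $F_i\le F_{i-1}+\Lambda_i(K_i-K_{i-1})$, together with $K_i\le|U_{i-1}|+|B_i|$ and $s\le|B_i|$, to get
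$$\frac{F_is}{|B_i|}\le F_{i-1}+\Lambda_i\bigl(|U_{i-1}|-K_{i-1}\bigr)+\Lambda_is\le F_{i-1}+2\lambda_{K_{i-1}+1}(t-K_{i-1})\le2\hat F(t).$$
Altogether, $C_\omega(t)\le(16+8+4)\hat F(t)$. ∎

**Proof of Lemma 5.4.** We place the agents in $n$ steps. Step $t<n$ is a *left* step if $p_t$ is the smallest position not yet listed, and a *right* step otherwise. Step $n$ is a left step. A left step fills the lowest free house, and a right step fills the highest. Then $c_{p_t}(\pi)$ is the cut of the set of agents placed on the side of step $t$, up to and including that step.

Let $\lambda_1\le\dots\le\lambda_n$ be the hull slopes of $C_\omega$. Round each positive slope up to an integer power of two, and split $[n]$ into maximal runs of equal rounded slope. Each run is an interval $(a,b]$ whose ends $a$ and $b$ are corners.

Consider a run with rounded slope $\Lambda$, and let $B$ be the agents that occupy it in $\omega$. By (7), $\delta(B)\le2\Lambda$. The order of $\omega$ on $B$ has length at most $C_\omega(b)-C_\omega(a)\le\Lambda|B|$.

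Suppose the run contains $x$ left steps. Shift this order uniformly at random, let $X$ be its first $x$ agents, and put $Y=B\setminus X$. Let $\tau_X$ and $\tau_Y$ be the induced orders. Their lengths are bounded by sums of at most $|X|$ and $|Y|$ cuts of the shifted order, respectively. By Lemma 2.2(a), some shift therefore satisfies
$$\delta_B(X)+\frac{\operatorname{len}(\tau_X)}{|X|}+\frac{\operatorname{len}(\tau_Y)}{|Y|}\le6\Lambda,$$
where terms for empty sets are omitted. Fix such a shift. Then $\delta(X),\delta(Y)\le8\Lambda$.

Shift $\tau_X$ and $\tau_Y$ by Lemma 2.2(b), and use the resulting orders for the left and right steps of the run. The cut at a left step is at most the sum of $\delta(X')$ over the left sets $X'$ of this and all earlier runs, plus the current cut inside $X$. The rounded slopes at least double from run to run, so this sum is at most $16\Lambda$. The same holds on the right.

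Over the first $s$ steps of the run, the cuts inside $X$ and $Y$ total at most $12\Lambda s$. These steps thus contribute at most $28\Lambda s$. Since $\Lambda\le2\lambda_i$ for each $i$ in the run, the first $t$ steps overall contribute at most $56\sum_{i\le t}\lambda_i\le56\,C_\omega(t)$. ∎

**Proof of Lemma 5.5.** The positions $p_1,\dots,p_t$ are the first $a$ and the last $b$ positions, for some $a+b=t$. Form one list from the first $a$ agents of $\pi$, and another from its last $b$ agents in reverse. The lists are disjoint. The cuts of their prefixes are $c_1(\pi),\dots,c_a(\pi)$ and $c_{n-1}(\pi),\dots,c_{n-b}(\pi)$.

Split each list into segments at the corners of the hull of the prefix sums of its cuts. The average cut in a segment equals its slope, and by (7) its last cut is at most its slope. Let $\omega$ begin with all these segments in order of nondecreasing slope, which preserves the order within each list.

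While a segment of one list is being placed, the other list has either not started or rests at the end of a segment of no greater slope. By subadditivity of $\delta$, the resting list adds at most the current slope to each cut. Each segment therefore contributes at most twice the sum of its own cuts, and $C_\omega(t)\le2\sum_{i\le t}c_{p_i}(\pi)$. ∎
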